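# On the VC-Dimension of Noisy Analog Neural Nets with Batch Input and Unlimited Computation Time

Claude

*Autonomous unpublished manuscript*

**Maass and Orponen showed that analog noise makes the VC-dimension of a recurrent neural net with batch input finite, however long the net computes. Their bound is doubly exponential in the number $d$ of units. We determine how far it can be lowered for nets of saturated-linear units with $d$ real inputs, arbitrary real weights, and a fixed reliability level. Under independent clipped gaussian noise with standard deviation $\eta$, the VC-dimension is $\Theta(d^3\log(1/\eta))$. Under uniform noise on $[-\eta,\eta]$, and similar bounded noise, it lies between $(1/\eta)^{\Omega(d)}$ and $(d/\eta)^{O(d)}$. Both results hold uniformly for all sufficiently small $\eta$ and sufficiently large $d$.**

## 1 Introduction

A noise-free recurrent net of fixed size can have infinite VC-dimension, because a long computation can extract any number of digits from a real weight. Maass and Orponen (1998, corollary 4) proved that analog noise removes this possibility when the input is presented once, as a batch. Their estimate is exponential in the size of a grid on the state-space, and thus doubly exponential in the number $d$ of units. They gave no lower bound. In this article we find the true order of growth for their principal example, the saturated-linear net with clipped gaussian noise.

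One might expect noise of size $\eta$ to leave about $\log(d/\eta)$ useful bits in each of the $\Theta(d^2)$ weights. Theorems 1 and 3 show that for small $\eta$, large $d$, and fixed reliability, the correct figure is $\Theta(d\log(1/\eta))$ bits per weight. Up to a constant factor, each weight is worth as much as the entire noisy state of the net.

The closest later work that we know is Pour and Ashtiani (2023). In a related model with gaussian noise, they bound the sample complexity of nets with $w$ weights on sequences of length $T$ by $\tilde O(w\log(T/\eta))$. Their lower bound, like that of Koiran and Sontag (1998), concerns noise-free nets. Under clipped gaussian noise a net forgets its past (Maass & Sontag, 1999), and it does so within $\exp(O(d/\eta^2))$ steps. Substituting this time for $T$ suggests an upper bound of order $d^3/\eta^2$. In section 3 we replace $1/\eta^2$ by $\log(1/\eta)$. Thus the capacity of a net with batch input is governed by the size of its memory, and not by the lifetime of that memory.

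This has a parallel in the theorem of Hellman and Cover (1970) that an automaton needs many states to detect a small change in the bias of a coin. Similar bounds are known for stationary distributions (O'Cinneide, 1993). These results concern limiting behavior, whereas our nets must answer before they have forgotten their input. We therefore prove a perturbation bound for finite times.

For the lower bound we store information in the biases of coins and recover it by counting, as Aaronson and Drucker (2011) do for reliable machines. The difficulty is that no unit is reliable and no help arrives from outside after the first step. The net must nevertheless maintain counters of $\Omega(d\log(1/\eta))$ bits for an exponentially long time. Section 4 provides such a memory, and section 5 derives the lower bound. The construction draws on noisy memories built from sparse codes (Taylor, 1968; Kuznetsov, 1973), on expander codes (Sipser & Spielman, 1996), which Chaudhuri and Fiete (2017) have used in neural nets, and on the pseudoinverse rule for associative memories (Personnaz, Guyon, & Dreyfus, 1986).

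In section 6 we show that no polynomial bound is possible in the generality of the result of Maass and Orponen. For small bounded noise, the VC-dimension of the same nets grows at least exponentially in $d$.

## 2 Preliminaries: Noisy Nets and Their VC-Dimension

Let $\operatorname{sat}(u)=\max(-1,\min(1,u))$, and let $\operatorname{sgn}(u)$ be $1$ for $u\ge0$ and $-1$ otherwise. Functions are applied to vectors componentwise. A net with $d$ units, $n$ inputs, and activation function $\sigma$ is given by $W\in\mathbf R^{d\times d}$, $h\in\mathbf R^d$, and $V\in\mathbf R^{d\times n}$. With $p^0=(-1,\dots,-1)$, its computation on a batch input $x\in\mathbf R^n$ is

$$p_1=\sigma(Wp^0+h+Vx),\qquad q_t=\operatorname{sat}(p_t+\zeta_t),\qquad p_{t+1}=\sigma(Wq_t+h).$$

We call the entries of $p_t$ the *intended values* of the units, and those of $q_t$ their *outputs*. All entries of the noise vectors $\zeta_t$ are independent. Until section 6 they are gaussian with mean 0 and standard deviation $\eta\le1/2$, and $\zeta$ denotes one such variable.

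Let $\alpha_t(x)$ be the probability that the output of unit 1 at time $t$ exceeds $1/2$. Fix a reliability level $\rho\in(0,1/2)$. The net *accepts* $x$ if $\alpha_t(x)\ge\frac12+\rho$ for some $t$. It *rejects* $x$ if $\alpha_t(x)\le\frac12-\rho$ for all $t$. A finite set $S\subseteq\mathbf R^n$ is *shattered* if for every $A\subseteq S$ some net accepts all of $A$ and rejects all of $S-A$. We write $\mathrm{VC}(d,n,\eta)$ for the supremum of the sizes of shattered sets.

Reliability is required only on $S$, which is all that the proof of Maass and Orponen uses. For continuous $\sigma$, requiring it on all of $\mathbf R^n$ would leave only constant functions, since $\sup_t\alpha_t(x)$ is continuous in $x$.

The letters $C$ and $c$ denote positive constants that may change from line to line. These and all implied constants may depend on $\rho$, but not on $d$, $n$, or $\eta$.

We use two standard facts. First, whatever the activation functions are,

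$$|\alpha_t(x)-\alpha_T(x)|\le\bigl(1-e^{-6d/\eta^2}\bigr)^T\qquad\text{for all }t\ge T. \tag{2.1}$$

To see this, let runs of lengths $t$ and $T$ share their last $T$ noise vectors. Each of these has all entries $\ge2$ with probability at least $e^{-6d/\eta^2}$, and after such a vector the two runs agree.

Second, a *cell* of a family of real polynomials is a connected component of a set on which they have prescribed signs in $\{-,0,+\}$. A family of $s$ polynomials of degree at most $K$ in $w$ variables has at most $(CsK)^w$ cells (Pollack & Roy, 1993). Its use for bounding VC-dimensions follows Goldberg and Jerrum (1995).

## 3 An Upper Bound for Nets with Gaussian Noise

We first show that a small relative change in the transition probabilities of a finite Markov chain has little effect, even after a very long time. For a matrix $A$ put $\|A\|=\max_i\sum_j|A_{ij}|$.

**Lemma 1.** *Let $P$ and $Q$ be stochastic $N\times N$ matrices, $N\ge2$, with $P_{ij}>0$ and $|Q_{ij}-P_{ij}|\le\varepsilon P_{ij}$ for all $i,j$. Then for all $t\ge1$,*

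$$\|Q^t-P^t\|\le256\,N^4\varepsilon\ln(3t).$$

**Proof.** We need three classical results.

(a) Every eigenvalue $\mu\ne1$ of a stochastic $N\times N$ matrix satisfies $|\operatorname{Arg}(1-\mu)|\le\pi/2-\pi/N$ (Dmitriev & Dynkin, 1946).

(b) If a complex matrix $B$ has row sums 1, then
$$\det((s+1)I-B)=\sum_F s^{r(F)}\prod_{(i\to j)\in F}B_{ij}.$$
Here $F$ ranges over the rooted spanning forests, with edges directed toward the roots, and $r(F)$ is the number of roots (Chaiken, 1982).

(c) Let $u$ be subharmonic near the disc $|z|\le r$, and let $M>0$. If $u\le M$ on the disc and $u\le0$ on its real diameter, then $u(z)\le2M|z|/r$. This is the two-constants theorem (Ransford, 1995), because the harmonic measure of the arc of a half disc is at most $(4/\pi)\arctan(|z|/r)$.

Put $A(z)=P+z(Q-P)/\varepsilon$. This matrix has row sums 1 for complex $z$, and it is stochastic for $z\in[-1,1]$. Our aim is to show that its spectral radius is at most 1 on a complex disc.

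Let $|z|\le r_0:=1/(8N^2)$, and let $B=A(z)^b$ with $1\le b\le2N$. The entries of $A(z)$ are nonzero and have arguments of absolute value at most $2|z|$. Hence those of $B$ are nonzero and have arguments of absolute value at most $4N|z|$. Every product in (b) therefore has positive real part. It follows that the monic polynomial $g(s)=s^{-1}\det((s+1)I-B)$ has no zero in $[0,\infty)$.

Let $u(z)$ be the maximum of $|\operatorname{Arg}(-s)|$ over the zeros $s$ of $g$. This function is continuous and less than $\pi$. Away from finitely many branch points it is locally a maximum of harmonic functions, so it is subharmonic. By (a), it is at most $\pi/2-\pi/N$ for real $z$. By (c),

$$u(z)\le\frac\pi2-\psi\qquad\text{for }|z|\le r_1:=\frac{r_0}{4N},\quad\text{where }\psi=\frac{\pi}{2N}.$$

For such $z$, every eigenvalue $\mu$ of $B$ thus satisfies

$$\operatorname{Re}\mu\,\cos\psi+|\operatorname{Im}\mu|\sin\psi\le\cos\psi. \tag{3.1}$$

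Let $\omega\neq0$ be an eigenvalue of $A(z)$. Dirichlet's approximation theorem gives $b\le2N$ with $|\operatorname{Arg}\omega^b|\le2\psi$. For $\mu=\omega^b$, the left side of equation 3.1 is $|\mu|\cos(|\operatorname{Arg}\mu|-\psi)\ge|\mu|\cos\psi$. Hence $|\omega|\le1$.

Now apply Newton's interpolation formula to the function $x^t$ at the eigenvalues $\omega_1,\dots,\omega_N$ of $A(z)$. It expresses $A(z)^t$ as $\sum_{j<N}c_j\prod_{i\le j}(A(z)-\omega_iI)$, where $c_j$ is a sum of $\binom tj$ monomials in the eigenvalues. Since $\|A(z)\|\le2$, we obtain $\|A(z)^t\|\le(3t)^N$ for $|z|\le r_1$.

Fix $v\in[-1,1]^N$ and an index $i$, and let $f(z)=(A(z)^tv)_i$. We have $|f|\le1$ on the real diameter. Applying (c) to $\ln|f|$ gives $|f(z)|\le e$ for $|z|\le r_2:=1/(64N^4\ln(3t))$. If $\varepsilon\le r_2$, the Schwarz lemma yields $|f(\varepsilon)-f(0)|\le4\varepsilon/r_2$, as required. If $\varepsilon>r_2$, the asserted bound exceeds 2 and is trivial. ∎

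**Theorem 1.** *Let $\sigma$ be one of $\operatorname{sat}$, $\tanh$, and $\operatorname{sgn}$, and fix $\rho\in(0,1/2)$. Under gaussian noise, for all $d,n\ge1$ and $0<\eta\le1/2$,*

$$\mathrm{VC}(d,n,\eta)=O\bigl(d^3\log(1/\eta)+nd\log(nd/\eta)\bigr).$$

**Proof.** Write $\lambda=\eta^{-2}$ and $\theta=(W,h)$. By equation 2.1, there is a $T=e^{O(\lambda d)}$ such that $|\alpha_t-\alpha_T|\le\rho/8$ for every net, every input, and all $t\ge T$.

*A hidden Markov chain.* For $p\in[-1,1]$, the law of $\operatorname{sat}(p+\zeta)$ has atoms at $\pm1$. On $(-1,1)$ it has the density

$$\sqrt{\lambda/2\pi}\;e^{-\lambda(p+1)^2/2}\sum_{j\ge0}\frac{\lambda^j(p+1)^j(q+1)^j}{j!}\,e^{-\lambda(q+1)^2/2}.$$

All terms are nonnegative. The law is therefore a mixture $\sum_ja_j(p)\nu_j$ over labels $j\in\{-,+,0,1,2,\dots\}$, where the probability measures $\nu_j$ do not depend on $p$. The measures $\nu_\pm$ are the point masses at $\pm1$. For integer $j$, the density of $\nu_j$ is proportional to $(q+1)^je^{-\lambda(q+1)^2/2}$, and $a_j(p)\le\frac12(4\lambda)^j/j!$.

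For a vector $J$ of $d$ labels, let $a_J$ and $\nu_J$ be the corresponding products, and let $|J|$ be the sum of the integer labels. We may generate $q_t$ by drawing $J_t$ with probabilities $a_J(p_t)$ and then drawing $q_t$ from $\nu_{J_t}$. The labels form a Markov chain with transition probabilities

$$P_\theta(J,J')=\int a_{J'}(\sigma(Wq+h))\,\nu_J(dq). \tag{3.2}$$

Moreover, $\alpha_t$ is the expectation of a fixed $[0,1]$-valued function of $J_t$.

The bound on $a_j$ gives $\sum_J2^{|J|}a_J(p)\le e^{8\lambda d}$. So in any step, $|J_t|>D$ has probability at most $2^{-D}e^{8\lambda d}$. Take $D=\lceil C_1\lambda d\rceil$, and replace all $J$ with $|J|>D$ by one absorbing state. We keep the name $P_\theta$ for the resulting matrix. Its size is

$$N\le1+3^d\binom{D+d}{d}\le(CC_1\lambda)^d.$$

Set

$$\varepsilon=\frac{\rho}{2^{11}N^4\ln(3T)},\qquad\delta=\frac{\rho\varepsilon}{32NT}.$$

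Since $(\log N)/d$ grows only logarithmically with $C_1\lambda$, we can fix the constant $C_1$ so that $2^{-D}e^{8\lambda d}\le\delta$. Then $\log(N/\varepsilon)=O(d\log(1/\eta))$ and $\log(1/\delta)=O(\lambda d)$.

Suppose that

$$|P_{\theta'}(J,J')-P_\theta(J,J')|\le\varepsilon P_\theta(J,J')+\delta\qquad\text{whenever }|J|,|J'|\le D. \tag{3.3}$$

The same inequality then holds for entries involving the absorbing state. Mix each of the two matrices, with weight $N\delta/\varepsilon$, with the matrix whose entries are all $1/N$. The resulting matrices satisfy the hypothesis of lemma 1. Consequently, for $t\le T$,

$$\|P_{\theta'}^t-P_\theta^t\|\le256N^4\varepsilon\ln(3T)+4TN\delta/\varepsilon=\rho/4.$$

Truncation changes $\alpha_t$ by at most $T\delta\le\rho/32$ for $t\le T$. By the choice of $T$, we conclude that two nets satisfying equation 3.3, started from the same $p_1$, have values $\alpha_t$ within $\rho$ of each other at all times.

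**Claim.** The space of parameters $\theta$ can be split into $2^{O(d^3\log(1/\eta))}$ classes, within each of which equation 3.3 holds.

To prove this, we approximate equation 3.2 by a piecewise rational function of $\theta$. The functions $a_j$ and the densities of the $\nu_j$ that occur are entire, and they are bounded by $\exp((d/\eta)^{O(1)})$ on the disc of radius 4. For any desired constant $C$, their Taylor polynomials of some degree $(d/\eta)^{O(1)}$ approximate them on $[-2,2]$ within $\exp(-(d/\eta)^C)$.

To the same accuracy, $\sigma$ agrees with a polynomial of degree $(d/\eta)^{O(1)}$ on each of three intervals $(-\infty,-U)$, $[-U,U]$, and $(U,\infty)$. This is trivial for $\operatorname{sat}$ and $\operatorname{sgn}$. For $\tanh$, take $U=(d/\eta)^{O(1)}$ and use constants on the outer intervals. Since $\tanh$ is bounded and analytic in the strip $|\operatorname{Im}z|\le1$, its Chebyshev expansion of degree $O(U^2)$ on $[-U,U]$ has error $O(e^{-U})$.

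The measure $\nu_J$ lives on a face of the cube, of some dimension $f$. After these substitutions, equation 3.2 becomes a function $R_{JJ'}(\theta)$ within $\delta/3$ of $P_\theta(J,J')$. It is a sum of $3^d$ integrals of polynomials in $(q,\theta)$ of degree $K=(d/\eta)^{O(1)}$. The domains of integration are the polytopes into which the affine functions $(Wq+h)_i\pm U$ cut the face.

For each face, form the coefficient matrix of these $2d$ functions and of the $2f$ functions that bound the face. Its entries are affine in $\theta$. The minors of all these matrices are $2^{O(d)}$ polynomials of degree at most $d+1$ in $d(d+1)$ variables, so they have $2^{O(d^3)}$ cells.

Fix a cell. By Cramer's rule, the signs of the minors determine which $f$ hyperplanes meet in a single point, and on which side of each other hyperplane that point lies. Hence every polytope has a fixed face lattice, and the coordinates of its vertices are fixed quotients of minors. Strictness of an inequality affects the integrals only if its function vanishes identically on the face, and this is also determined by the minors.

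Triangulate each full-dimensional polytope barycentrically, using averages of vertices. The orientation of each simplex is constant because the cell is connected. Each integral is thus a polynomial of degree at most $K+f$ in $\theta$ and the vertices. Using a power of the product of the nonvanishing minors as a common denominator, we see that $R_{JJ'}$ is a rational function of degree $2^{O(d)}K$ on the cell.

Finally, compare every $R_{JJ'}$ with the levels $(\delta/3)(1+\varepsilon)^i$, for $i=0,1,\dots$, up to the first level above 2. These are $\eta^{-O(d)}$ polynomial comparisons of degree $\eta^{-O(d)}$. They split the cell into $2^{O(d^3\log(1/\eta))}$ classes. Within a class, two values of $R_{JJ'}$ are either both below $\delta/3$ or within a factor $1+\varepsilon$ of each other. Either case implies equation 3.3, which proves the claim.

*The first step.* Let $S$ be shattered. Cut $[-1,1]$ into $O(d/\eta)$ intervals of length at most $\rho\eta/(2d)$, and cut the cube into the corresponding boxes. Moving $p_1$ within a box changes the law of $q_1$ by at most $\rho/2$ in total variation, and hence changes every $\alpha_t$ by at most $\rho/2$.

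Since $\sigma$ is monotone, the boxes reached by the inputs in $S$ are determined by the signs of $O(|S|d^2/\eta)$ affine functions of the $d(n+1)$ entries of $Wp^0+h$ and $V$. There are $(|S|d/\eta)^{O(nd)}$ possibilities.

If two nets reach the same boxes and belong to the same class, their values $\alpha_t(x)$ differ by at most $3\rho/2$ for all $t$ and all $x\in S$. One cannot accept an input that the other rejects. Therefore

$$2^{|S|}\le2^{O(d^3\log(1/\eta))}\,(|S|d/\eta)^{O(nd)},$$

and the theorem follows. ∎

**Remark.** Batch input is used in an essential way. Lemma 1 concerns the powers of a single matrix, whereas online input would lead to products of different matrices.

## 4 Noisy Nets Can Maintain a Large Random Access Memory

In this section a net may contain threshold units, with activation $\operatorname{sgn}$, as well as saturated-linear units. The threshold units will be removed in section 5. Let $m$ be even, and put

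$$\tau=\sqrt\eta,\qquad L=\lfloor\tfrac18\log_2(1/\eta)\rfloor,\qquad k=\lfloor\kappa m\rfloor,$$

where $\kappa\in(0,1/2)$ is an absolute constant chosen below.

A *counter program* is a fixed finite control with a constant number of counters, whose range is a fixed power of $kL$, and a memory of $kL$ bits, initially all equal. In one operation it can reset, increment, decrement, copy, or zero-test a counter. It can also read or flip the memory bit addressed by a counter. Its input is the initial content of the counters.

**Theorem 2.** *For every counter program, all sufficiently small $\eta$, and all sufficiently large even $m$, there is a net of $O(m)$ saturated-linear and threshold units with the following property. When started from a state $p_1$ that encodes the input, it simulates each operation in $(kL)^{O(1)}$ steps. Under gaussian noise, the probability that the simulation fails within the first $2^{kL}$ steps is at most $2^{1-kL}$.*

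**Proof.** The net consists of $O(1)$ *groups* of at most $m$ units. The units of a group are indexed by *sites* $0,\dots,m-1$. Vector norms are Euclidean.

Call a step *calm* if the noise vector of every group has norm at most $\tau\sqrt m$. Since $\mathbf E\exp(\zeta^2/4\eta^2)=\sqrt2$, a step fails to be calm with probability at most $C2^{m/2}e^{-m/4\eta}\le e^{-m/5\eta}$.

*Registers.* We first implement a machine with a finite control and $O(1)$ registers that hold vectors in $[-1,1]^m$. Let $z$ be the concatenation of the registers. Each control state has an *instruction*, which replaces every register by a vector $\operatorname{sat}(Az+b)$ or $\operatorname{sgn}(Az+b)$. In particular, a register can be left unchanged. The next control state depends on the sign of one affine function of $z$.

A *flag* is a group of $m$ threshold units with identical incoming weights and biases. They have a common intended value, which is $1$ (on) or $-1$ (off). In a calm step their mean output is within $\tau$ of that value. So in calm steps, flags correctly compute conjunctions and disjunctions of a bounded number of flags or their negations.

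An instruction takes three steps, through layers $0\to1\to2\to0$.

- Layer 0 has a flag for each control state and a group for each register. The outputs of that group are the register's contents.
- Layer 1 copies the control flags. For every control state, it computes the results of the instruction and a flag for the test.
- Layer 2 replaces each entry $y$ of a result by $\operatorname{sat}(y+\bar f-1)$, where $\bar f$ is the mean output of the copied flag of its control state. This is within $\tau$ of $y$ for the active state, and within $\tau$ of $-1$ for the others. Layer 2 also has a flag for each pair of a state and a test outcome.
- Back in layer 0, a register entry is computed as $\operatorname{sat}(\sum_s(y_s+1)-1)$ from the corresponding outputs $y_s$ of layer 2. Each control flag is a disjunction of flags of layer 2.

A test may also use the output of an additional unit in layer 0. All units outside the registers start at $-1$, except for the flag of the initial state. The layers carry two further interleaved computations, but during calm steps these never have an active control state.

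As long as all steps are calm, the control follows its program, and the following holds.

> (∗) After an instruction, each register differs from the exact result by a vector of norm at most $C\tau\sqrt m$. At a site where all noise values in the three steps have absolute value at most $\tau$, it differs by at most $C\tau$.

The machine will work in *cycles* of at most $\Lambda=O(L)$ instructions. Our choice of $L$ ensures that

$$8^L\Lambda\tau\to0\qquad\text{as }\eta\to0. \tag{4.1}$$

*Counters of range $L$.* A number $\ell\in\{0,\dots,L\}$ is represented by a register whose mean is close to $\ell/L$. Resetting, copying, adding $\pm1$, and comparing with a constant are single instructions. By (∗), each instruction adds at most $C\tau$ to the error of the mean. Once per cycle we count the register down to zero while counting up a freshly reset register, which then replaces it. The error thus stays $O(\Lambda\tau)<1/(4L)$. These counters also control the loops within a cycle.

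*The code.* There are constants $\Delta$ and $\gamma\in(0,1/2)$ such that, for every large even $m$, a bipartite graph with the following properties exists. It has $m$ *variables* of degree $\Delta$ and $m/2$ *checks* of degree $2\Delta$. Every set $E$ of at most $2\gamma m$ variables has at least $\frac{15}{16}\Delta|E|$ neighbors. A random graph will do (Sipser & Spielman, 1996; Richardson & Urbanke, 2008, chap. 8).

A *codeword* is a vector in $\{\pm1\}^m$ whose entries have product 1 on every check. The code has dimension at least $m/2$. After renumbering the variables, there are codewords $g_0,\dots,g_{k-1}$ such that, among the first $k$ positions, $g_j$ is negative exactly at $j$. We assign variable $i$ to site $i$, and the checks to distinct sites.

A *correction round* flips each variable for which more than half of the checks are violated. It takes $O(1)$ threshold instructions: copy the entries to the sites of their checks, multiply them there, and take majorities at the variables. These instructions have bounded fan-in, bounded weights, and constant margins.

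Let $\Phi(E)$ be the set of variables $i$ such that at least half of the checks of $i$ meet $E-\{i\}$. If a word differs from a codeword only within $E$, then after a correction round it differs only within $\Phi(E)$. Furthermore,

$$|\Phi(E)|\le|E|/2\qquad\text{if }|E|\le\gamma m. \tag{4.2}$$

Indeed, at least $\frac78\Delta|E|$ checks meet $E$ exactly once, which gives $|\Phi(E)\cap E|\le|E|/4$. For any $E'\subseteq\Phi(E)-E$ with $|E'|\le|E|$, expansion gives $\frac{15}{16}(|E|+|E'|)\le|E|+|E'|/2$. Hence $|\Phi(E)-E|\le|E|/7$.

*Counters of range $k$.* Fix a constant $R\ge48$ with $8R^{-4}\le\gamma/4$. We choose an $m\times k$ sign matrix $\Xi$ with columns $\xi_j$. Let $\Xi'$ have as its columns the entrywise products $\xi_jg_j$. We require two properties.

(i) $\|\Xi v\|\ge\sqrt m\,\|v\|/6$ for all $v$.

(ii) If $\|v\|\le1/R$, then each of $\Xi v$ and $\Xi'v$ has at most $4m/R^4$ entries of absolute value $\ge1$.

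Choose $\Xi$ uniformly at random, so that $\Xi'$ is uniform as well. A random row $\xi$ satisfies $\mathbf E\langle\xi,v\rangle^4\le3\|v\|^4$. Thus the event $|\langle\xi,v\rangle|\ge1$ has probability at most $3R^{-4}$ if $\|v\|\le1/R$. By the Paley–Zygmund inequality, it has probability at least $3/16$ if $\|v\|=2$.

These events form a class of VC-dimension $O(k)$. If $\kappa$ is small enough, then with positive probability all their frequencies among the rows of either matrix are within $R^{-4}$ of their probabilities (Vapnik & Chervonenkis, 1971). This gives (ii). It also gives (i), because $3/16-R^{-4}\ge1/9$.

Say that a register $P$ *points to* $j$ if $\|P-\xi_j\|\le\sqrt m/(6R)$. Let $\Xi^+$ be the pseudoinverse of $\Xi$. By (i), $\Xi^+P$ is then within $1/R$ of the $j$th unit vector, so one instruction tests whether $j=0$.

Let $\Pi$ be the matrix of a permutation that sends $j$ to $j'$. By (ii), $\operatorname{sgn}(\Xi\Pi\Xi^+P)$ is within distance $4\sqrt m/R^2\le\sqrt m/(12R)$ of $\xi_{j'}$. Taking for $\Pi$ a cyclic shift or the identity, we can increment, decrement, or refresh a pointer. We refresh each pointer once per cycle. By (∗) and equation 4.1, it drifts by less than $\sqrt m/(12R)$ in the meantime.

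The counters of the program are tuples of digits modulo $k$ and modulo $L$. They are therefore correct as long as all steps are calm.

*The memory.* The $kL$ bits are the first $k$ entries of codewords $y^1,\dots,y^L$. These are packed into one register, with $X_i\approx\sum_\ell2^{-\ell}y_i^\ell$, much as Siegelmann and Sontag (1991) encode a stack. In every cycle the machine sets $X'\leftarrow0$ and repeats the following for $\ell=1,\dots,L$:

$$Y\leftarrow\operatorname{sgn}(X);\quad X\leftarrow\operatorname{sat}(2X-Y);\quad\text{correct }Y;\quad X'\leftarrow\operatorname{sat}(2X'+2^{-L}Y).$$

Then it sets $X\leftarrow X'$. Here "correct" means one correction round.

To flip bit $j$ of $y^\ell$, the machine lets $P$ point to $j$. In iteration $\ell$ it multiplies the corrected $Y$ entrywise by $\operatorname{sgn}(\Xi\Xi^+P)$ and by $\operatorname{sgn}(\Xi'\Xi^+P)$. By (ii), the product of these two vectors equals $g_j$ outside a set of at most $\gamma m/4$ sites. At most one bit is flipped per cycle.

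Let $E_r$ be the set of sites at which $X_i$ is more than $4^{-L}$ from its proper value after cycle $r$. Initially $E_0=\emptyset$, if we count the first noise vector as part of cycle 1. Call a site *faulty* in a cycle if one of its units receives noise of absolute value above $\tau$. Let $D_r$ be the set of variables $i$ such that, in cycle $r$, a faulty site belongs to $i$, to a check of $i$, or to a variable sharing a check with $i$.

At a nonfaulty site outside $E_{r-1}$, all $L$ bits are unpacked correctly. The exact arguments of $\operatorname{sgn}$ have absolute value at least $2^{-L}$, while their errors are at most $2^{L-1}(4^{-L}+C\Lambda\tau)\le\frac34 2^{-L}$. At any nonfaulty site, packing introduces an error of at most $2^LC\Lambda\tau\le4^{-L}$. Hence in a cycle without a flip,

$$E_r\subseteq\Phi(E_{r-1})\cup D_r. \tag{4.3}$$

A flip adds at most $\gamma m/4$ sites to the right side.

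A cycle of calm steps lasts at most $3\Lambda$ steps. During that many steps, different sites receive noise above $\tau$ independently, each with probability at most $C\Lambda e^{-1/2\eta}$. Any set $A$ of variables contains $\Omega(|A|)$ variables whose relevant sets of sites are disjoint. With the convention that $D_r=\emptyset$ once a step has failed to be calm, it follows that

$$\Pr[A\subseteq D_r\mid\text{the past before cycle }r]\le e^{-c|A|/\eta}. \tag{4.4}$$

A *breakdown* is a step that is not calm, or a cycle with $|D_r|>\gamma m/4$. The latter has probability at most $2^me^{-c\gamma m/4\eta}$. For small $\eta$, the probability of a breakdown within $t$ steps is therefore at most $t\,4^{-kL}$. Before a breakdown, equations 4.2 and 4.3 give $|E_r|\le\gamma m$ by induction.

We also need each individual site to be correct most of the time. The following cluster count is of a kind used for quantum codes (Gottesman, 2014; Fawzi, Grospellier, & Leverrier, 2018).

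**Claim.** Condition on any history without a breakdown up to the end of a cycle, and renumber that cycle as 0. Suppose that the next $k^2$ cycles contain no flip. For every site $i$, the probability that they contain no breakdown and $i\in E_{k^2}$ is at most $1/10$.

Suppose that this event occurs. Put $B_{k^2}=\{i\}$. Going backward, let $B_{r-1}$ consist of those elements of $E_{r-1}$ that share a check with an element of $B_r$. Equation 4.3 implies $B_r\subseteq\Phi(B_{r-1})\cup D_r$, so

$$|B_r|\le\tfrac12|B_{r-1}|+|B_r\cap D_r|.$$

Let $s=\sum_{r\ge1}|B_r|$. If $B_0\ne\emptyset$, then no $B_r$ is empty, and $s\ge k^2\ge2|B_0|$. Summing the last inequality thus gives $\sum_{r\ge1}|B_r\cap D_r|\ge s/4$ in every case.

The pairs $(j,r)$ with $r\ge1$ and $j\in B_r$ form a connected set containing $(i,k^2)$ in a graph of bounded degree. There are at most $C^s$ such sets of size $s$, and each has $2^s$ subsets. By equation 4.4, the probability in question is at most $\sum_{s\ge1}(2C)^se^{-cs/4\eta}\le1/10$. This proves the claim.

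*Reading.* If we masked all entries of $Y$ but one and added up the results, the noise would swamp the selected entry. We settle instead for a bit that is slightly correlated with it. We use the expansion

$$\Pr[\operatorname{sat}(s+\zeta)\ge0]=\frac12+\frac{s}{\eta\sqrt{2\pi}}+O(|s/\eta|^3). \tag{4.5}$$

A *probe* is a feedforward circuit attached to a pointer $P$ and a group $Y$ of layer 0. Tildes will denote noisy outputs. For each $i<k$, layer 1 has the units

$$u_i=\operatorname{sgn}((\Xi^+P)_i-\tfrac12),\qquad v_i=\operatorname{sgn}(Y_i),$$

and layer 2 has the units

$$f_i^\pm=\operatorname{sgn}(\tilde u_i\pm\tilde v_i-1),\qquad f_i^0=\operatorname{sgn}(\tilde v_i).$$

Given $u_i$ and $v_i$, the symmetry of the noise implies that $\mathbf E(\tilde f_i^+-\tilde f_i^-)=a(u_i)v_i$ and $\mathbf E\tilde f_i^0=a_0v_i$. The numbers $a(1)$, $a(-1)$, and $a_0$ depend only on $\eta$, and they tend to $2$, $0$, and $1$ as $\eta\to0$. The last unit, in layer 0, computes

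$$s=\frac{\eta\sqrt{2\pi}\,k^{-4}}{a(1)-a(-1)}\sum_{i<k}\Bigl(\tilde f_i^+-\tilde f_i^--\frac{a(-1)}{a_0}\tilde f_i^0\Bigr).$$

Since $|s|=O(\eta k^{-3})$, this unit never saturates. If $P$ points to $i$, then $u_i=1$ and all other $u_j$ equal $-1$, so all other terms of the sum have mean zero. By equation 4.5, conditionally on the past,

$$\Pr[\tilde s\ge0]=\tfrac12+k^{-4}\operatorname{sgn}(Y_i)+O(k^{-9}). \tag{4.6}$$

One *trial* for reading $y_i^\ell$ waits for $k^2$ cycles. In the next cycle it probes $Y$ just after $y^\ell$ has been unpacked, and records $\operatorname{sgn}(\tilde s)$. For the analysis, count a trial as correct if a breakdown precedes its probe.

By the claim and the bound on faulty sites, the probability of reaching the probe without a breakdown but with $\operatorname{sgn}(Y_i)\ne y_i^\ell$ is at most $1/5$. By equation 4.6, each trial is therefore correct with conditional probability at least $\frac12+\frac12k^{-4}$. The machine uses its counters to take the majority of $(kL)^{10}$ trials. By Azuma's inequality, the majority is wrong with probability at most $4^{-kL}$.

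A union bound over breakdowns and read operations completes the proof. ∎

## 5 A Matching Lower Bound for Nets with Gaussian Noise

**Theorem 3.** *Let $\sigma=\operatorname{sat}$ and fix $\rho\in(0,1/2)$. There are $\eta_0>0$ and $d_0$ such that under gaussian noise, for all $0<\eta\le\eta_0$ and $d\ge d_0$,*

$$\mathrm{VC}(d,d,\eta)=\Theta\bigl(d^3\log(1/\eta)\bigr).$$

**Proof.** The upper bound follows from theorem 1. For the lower bound we add $O(m)$ units to the net of theorem 2. We choose $m=\Theta(d)$ so that at most $d$ units are needed, and leave the remaining units idle.

*An array of $k^2$ coins.* Let $\theta\in[-1,1]^{k\times k}$, and let $P$ and $P'$ be two further pointers. Put $\mu=\mathbf E\operatorname{sat}(1+\zeta)$. For $i,j<k$, add the following units to layers 1, 2, and 0, respectively:

$$u_j'=\operatorname{sgn}((\Xi^+P')_j-\tfrac12),\qquad o_i=\frac{\eta\sqrt{2\pi}}{k^2}\sum_{j<k}\theta_{ij}\frac{\tilde u_j'+\mu}{2\mu},\qquad b_i=\operatorname{sgn}(\tilde o_i).$$

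Here $|o_i|=O(\eta/k)$, so these units do not saturate. Attach a second probe to $P$ and the group $b$.

Suppose that $P$ points to $i$ and $P'$ to $j$. Then the intended values of the units $u$ and $u'$ are determined by $i$ and $j$. The outcome of the probe is thus a function of $i$, $j$, $\theta$, and the noise in these added units during six steps. Uses of the probe in disjoint time intervals give independent coin tosses, with some probability $\pi_{ij}(\theta)$ of heads. More precisely, the values of this function are independent tosses, and they agree with the outcomes seen by the control until the simulation fails.

The function $\pi_{ij}$ is continuous in $\theta$. Since $\mathbf Eo_i=\eta\sqrt{2\pi}\,k^{-2}\theta_{ij}$, equation 4.5 gives $\Pr[b_i=1]=\frac12+k^{-2}\theta_{ij}+O(k^{-3})$. With $a=\mathbf E\operatorname{sgn}(1+\zeta)\ge3/4$, equation 4.6 then gives

$$\pi_{ij}(\theta)=\tfrac12+2a\,k^{-6}\theta_{ij}+O(k^{-7}),$$

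uniformly in $\theta$ and $\eta$. For large $k$, it follows that $\pi_{ij}>\frac12+k^{-6}$ on the face $\theta_{ij}=1$, and $\pi_{ij}<\frac12-k^{-6}$ on the opposite face. By the Poincaré–Miranda theorem, *every* matrix with entries in $[\frac12-k^{-6},\frac12+k^{-6}]$ equals $(\pi_{ij}(\theta))$ for some $\theta$. Thus all interference between the coins can be compensated exactly.

*The shattered set.* Let $B=\lfloor kL/20\rfloor$. The inputs will encode the triples $(i,j,\ell)$ with $0\le i,j<k$ and $k<\ell\le B$. For small $\eta$, their number is $\Omega(k^3L)=\Omega(d^3\log(1/\eta))$.

Given a set $A$ of triples, let $\chi_{ij\ell}=2$ if $(i,j,\ell)\in A$, and $\chi_{ij\ell}=1$ otherwise. Since $4^{-k}\le k^{-6}$, we can choose $\theta$ so that

$$\pi_{ij}(\theta)=\frac12+\sum_{\ell=k+1}^{B+1}\chi_{ij\ell}\,4^{-\ell}\qquad\text{for all }i,j.$$

The program starts with $i$ and $j$ in $P$ and $P'$, and with $\ell$ and $B$ in counters. It tosses the coin $4^{3B}$ times, keeping the numbers of tosses and of heads in memory. This takes $12B+2\le kL$ bits. It enters an absorbing "yes" state if digit $\ell$ in base 4 of the frequency of heads is 2. Otherwise it enters an absorbing "no" state.

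By Chebyshev's inequality, the frequency differs from $\pi_{ij}$ by less than $4^{-B-1}$, except with probability at most $4^{1-B}$. In that case its first $B$ digits are correct. The simulation takes $4^{3B}(kL)^{O(1)}\le2^{kL-1}$ steps. By theorem 2, the net reaches the right absorbing state and stays there up to time $T_0=2^{kL}$ with probability $1-o(1)$. Here and below, $o(1)$ is a quantity that can be made arbitrarily small by the choice of $\eta_0$ and $d_0$.

*Rejection at all times.* The simulation eventually breaks down, and a rejected input must not be accepted afterward. Let $\bar f_{\rm yes}$ and $\bar f_{\rm no}$ be the mean outputs of the flags of the two absorbing states. We add a flag $G$, initially off, and an output flag $O$ that contains unit 1. With $\bar G$ the mean output of $G$, they are updated at every step by

$$G\leftarrow\operatorname{sgn}\bigl(\bar G+\tfrac12+(\bar f_{\rm no}+1)\bigr),\qquad O\leftarrow\operatorname{sgn}(\bar f_{\rm yes}-\bar G-1).$$

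During calm steps, $G$ turns on exactly when the "no" state is reached, and then stays on. So for a triple in $A$, we have $\alpha_t=1-o(1)$ for some $t\le T_0$. For a triple outside $A$, we have $\alpha_t=o(1)$ for all $t\le T_0$, and $G$ is on at time $T_0$ with probability $1-o(1)$.

The term $\bar f_{\rm no}+1$ is never negative. Whatever the rest of the net does, $G$ therefore switches from off to on with probability at least

$$\Pr[\zeta\ge\tfrac12]^m\ge\beta:=e^{-m/4\eta^2}.$$

It can switch back only if its noise vector has squared norm above $9m/4$. This has probability at most $2^{m/2}e^{-9m/16\eta^2}\le\beta^2$. The probability $z_t$ that $G$ is off thus satisfies $z_{t+1}\le(1-\beta)z_t+\beta^2$.

For a triple outside $A$, it follows that $z_t\le z_{T_0}+\beta=o(1)$ for all $t\ge T_0$. If $G$ is on in a calm step, then $O$ is off in the next step. Hence $\alpha_t=o(1)$ uniformly in $t$.

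*Removing the threshold units.* Replace every unit $\operatorname{sgn}(u)$ by $\operatorname{sat}(Ku+1)$, keeping $p_1$ fixed. For each fixed $u$, the two values agree once $K$ is large. So for any fixed $T$, the first $T$ states of the two nets agree with probability tending to 1 as $K\to\infty$. Equation 2.1 applies to both nets, and there are finitely many triples. A sufficiently large $K$ therefore changes all $\alpha_t$ by an arbitrarily small amount, uniformly in $t$.

*The inputs.* We take $V$ diagonal. The incoming weights and biases of the register units depend on neither $\theta$ nor $K$. With input weight 1 at these units, we can choose the corresponding entries of $x$, independently of $A$, to produce the desired initial values. Every other unit starts at $\pm1$. There we use this sign as the entry of $x$, together with a sufficiently large input weight. The resulting set of inputs is shattered. ∎

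**Remark.** The nets just constructed realize $2^{\Omega(d^3\log(1/\eta))}$ different classifications of one finite set. Any encoding of nets that preserves all their reliable decisions must therefore use $\Omega(d\log(1/\eta))$ bits per weight in the worst case. This holds even when $\eta$ is a small constant.

## 6 Bounded Noise Allows Exponential VC-Dimension

Fix a symmetric probability density of bounded variation whose support is $[-1,1]$. In this section each noise value is $\eta$ times an independent variable with this density, and constants may depend on the density. Examples are uniform and truncated gaussian noise. Triangular noise is an example that also meets the equicontinuity condition of Maass and Orponen.

The construction below combines an expanding map, as in Koiran and Sontag (1998), with the idea of interval arithmetic (Moore, 1966).

**Theorem 4.** *Let $\sigma=\operatorname{sat}$ and fix $\rho\in(0,1/2)$. Under the bounded noise just described, for all sufficiently small $\eta$ and sufficiently large $d$,*

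$$(1/\eta)^{\Omega(d)}\le\mathrm{VC}(d,d,\eta)\le(d/\eta)^{O(d)}.$$

**Proof.** Moving $p_1$ by a vector $v$ changes the law of $q_1$ by at most $C\|v\|_1/\eta$ in total variation. So the cube can be cut into $(Cd/\eta)^d$ boxes, such that no net accepts one input and rejects another that reach the same box. A classification of $S$ is determined by the boxes reached and by one bit per box. As in theorem 1, a shattered set therefore satisfies

$$2^{|S|}\le(|S|d/\eta)^{O(d^2)}\,2^{(Cd/\eta)^d}.$$

This gives the upper bound.

*A timer.* For the lower bound we use the register machine of section 4, with $m=\Theta(d)$. Now every step is calm and no site is ever faulty. The packing loop thus preserves $L$ arbitrary words forever, without any code. The control can test or overwrite entry 0 of an unpacked word, and it can rotate the word by one site. With one word marking the origin, this gives a deterministic machine with a cyclic tape of $m(L-1)$ bits.

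All arguments of threshold units that affect this computation are bounded away from zero. We can therefore replace the threshold units by saturated-linear units of large finite gain.

The initial tape holds an integer $j$ with $1\le j\le M=2^{\Omega(mL)}$. The machine emits a pulse, counts from 0 to $j$, clears the count, and repeats. If all counting passes are padded to equal length, the period is $t(j)$ instructions, with $t(j)$ strictly increasing in $j$. Two units of layer 0 carry the intended values $r$ and $-r$. Here $r=1$ at a pulse, and $r=-1$ at all other steps.

*A noise-free circuit.* Consider the following units, which are driven by $r$ and start at $-1$:

$$\begin{aligned}
a&\leftarrow\operatorname{sat}(4z+3), & b&\leftarrow\operatorname{sat}(4z-3), \qquad r'\leftarrow\operatorname{sat}(r),\\
f&\leftarrow\operatorname{sat}(a-b-1-10(r'+1)), & g&\leftarrow\operatorname{sat}(\theta+10(r'-1)),\\
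z&\leftarrow\operatorname{sat}(f+g+1), & o&\leftarrow\operatorname{sat}(2z+10(r-1)).
\end{aligned}$$

Three steps after a pulse, $z$ equals the parameter $\theta\in[-1,1]$. Until the next pulse, every three steps apply to $z$ the map $\varphi(z)=\operatorname{sat}(4z+3)-\operatorname{sat}(4z-3)-1$. This map sends each of $I_-=[-1,-\frac12]$ and $I_+=[\frac12,1]$ onto $[-1,1]$.

Let $A\subseteq\{1,\dots,M\}$. By taking successive preimages, we find $\theta$ such that $\varphi^{t(j)-1}(\theta)$ lies in $I_+$ for $j\in A$, and in $I_-$ for $j\notin A$. If $j\notin A$, then $o=-1$ at all times. If $j\in A$, then $o=1$ after every pulse except the first.

*The noisy circuit.* For a unit with output $q$, define its *reading* as $y=(q-\eta/2)/(1-\eta/2)$. Readings lie in $[-1-2\eta,1]$. If the argument of the unit's activation function is $(1-\eta/2)u-\eta/2$, then

$$y\le\operatorname{sat}(u),\qquad\text{with equality if its noise value is }\eta. \tag{6.1}$$

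Likewise, the readings of the two pulse units are at most $r$ and $-r$, with equality at noise value $\eta$. We call these units $r^+$ and $r^-$.

Replace each unit $v\leftarrow\operatorname{sat}(\sum_iw_iv_i+h)$ of the noise-free circuit by two units $v^+$ and $v^-$, both starting at $-1$. For $v^\pm$ we use equation 6.1 with

$$u=\sum_i|w_i|\,y\bigl(v_i^{\pm\operatorname{sgn}w_i}\bigr)\pm h.$$

Since $\operatorname{sat}$ is odd and monotone, induction shows that $y(v^\pm)\le\pm v$ at all times.

Let unit 1 start at $-1$ and compute $\operatorname{sat}(2q+4(y(o^+)+1))$, where $q$ is its own output. Its intended value remains $-1$ as long as $y(o^+)\le-1$. Once $y(o^+)\ge0$, it becomes 1 and stays there. In particular, $\alpha_t=0$ for all $t$ if $j\notin A$.

Now let $j\in A$. Suppose that from one pulse until just after the next, all noise values in the paired units equal $\eta$. The terms with weight 10 make the readings of $f^\pm$ and $g^\pm$ exact, whatever the earlier readings were. The subsequent iterates are then exact as well, and $y(o^+)=1$ after the second pulse.

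All maps involved are Lipschitz. Hence $y(o^+)\ge0$ still holds if these noise values are sufficiently close to $\eta$. This event has a fixed positive probability and is independent of the past. It thus occurs almost surely in some period, and $\alpha_t\to1$.

The $M=(1/\eta)^{\Omega(d)}$ initial states are produced by inputs as in section 5, and these inputs are shattered. ∎

**Remark.** Apart from the initialization, only two biases in this construction depend on the classification. They are both determined by the single number $\theta$.

## 7 Conclusions

For saturated-linear nets with $d$ units, $d$ batch inputs, and fixed reliability, the doubly exponential bound of Maass and Orponen can be lowered to order $d^3\log(1/\eta)$ under small gaussian noise, and no further. Under the bounded noise of section 6 it can be lowered by one exponential, but not to a polynomial. When computation time is unlimited, the tails of the noise distribution thus decide between polynomial and exponential capacity in these cases.

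Both lower bounds use very long computations and weights that are tuned to the exact noise level. They limit what can be proved for arbitrary real weights, and they do not describe the nets that a training procedure is likely to find. We have proved them only for saturated-linear units and small $\eta$. The upper bound of theorem 1 also holds for $\tanh$, and we have not determined whether it is tight in that case.
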